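# Error Correlations in Estimation from Relative Measurements: Sharp Exponents From Hitting Probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract—** Vector variables at the nodes of a finite connected graph are estimated from noisy differences along its edges. The variances of the optimal linear estimates are known to be matrix-valued effective resistances. We study the *correlation* between the errors at two nodes, assuming that the noises are uncorrelated and have covariances between $I$ and $\kappa I$.

Let $p$ and $q$ be the probabilities that simple random walk from either node hits the other before the reference node. We determine all pairs $(a,b)$ for which the squared correlation is $\mathcal O(p^aq^b)$ uniformly over such networks. With $\theta=2\sqrt\kappa/(\kappa+1)$, they are given by $a+b\le\theta(1+ab)$, together with $a,b\le1$ for scalar variables and $a,b\le\theta$ for vector variables.

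The two cases also differ in their sensitivity to a faulty measurement. The scalar estimator never amplifies one. The vector estimator amplifies it by at most a constant times $D^{(1-\theta)/2}$ at distance $D$ from the reference, and no smaller exponent is valid, even for two-dimensional variables on planar, uniformly civilized graphs.

## I. INTRODUCTION

Let $G=(\mathbf V,\mathbf E)$ be a finite connected graph with an unknown vector $x_u\in\mathbb R^k$ at each node, and let $x_o=0$ at a reference node $o$. Each edge $e=(i,j)$ supplies a measurement

$$\zeta_e=x_j-x_i+\epsilon_e. \tag{1}$$

The noises have mean zero and are uncorrelated, and their covariances satisfy $I\le R_e\le\kappa I$ for a fixed $\kappa>1$. We call these data a *$\kappa$-network*. Let $\hat x_u$ be the linear Unbiased Minimum Variance (UMV) estimate, and let $\Sigma_{uv}$ be the covariance between the errors at $u$ and $v$.

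Barooah and Hespanha [3] identified $\Sigma_{uu}$ with an effective resistance, and $\Sigma_{uv}$ with a *cross matrix-resistance*, in a circuit whose resistors are the matrices $R_e$. By their monotonicity law, the graph determines $\Sigma_{uu}$ up to a factor $\kappa$. Indeed, $\Sigma_{uu}$ is comparable to $\rho_uI$, where $\rho_u$ is the effective resistance between $u$ and $o$ for unit resistors. This paper asks what the graph determines about the cross matrix-resistances. If the errors at two nodes are nearly uncorrelated under identical isotropic noise, how correlated can they become under other noise?

Monotonicity does not answer this, because an inequality between positive matrices gives no relative control of small off-diagonal blocks. We answer it in terms of simple random walk on $G$. Set

$$p=\mathrm P_u(\text{hit }v\text{ before }o),\qquad q=\mathrm P_v(\text{hit }u\text{ before }o),$$

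and let $c(u,v)$ be the largest correlation between linear functionals of the two errors. When all $R_e=I$, we have $c(u,v)^2=pq$. In general the answer depends on

$$\theta=\frac{2\sqrt\kappa}{\kappa+1},\qquad \alpha=\frac{1-\theta}{2}=\frac{(\sqrt\kappa-1)^2}{2(\kappa+1)}.$$

The same constants govern the *gain* $K_{u,e}=\partial\hat x_u/\partial\zeta_e$ of a single measurement. Table I collects the results.

**TABLE I.** Bounds valid on all $\kappa$-networks. The constants depend only on $\kappa$. The last two entries for $k=1$ are classical. For $k\ge2$, $\alpha$ cannot be decreased.

| | $k=1$ | $k\ge2$ |
|---|---|---|
| $c(u,v)^2=\mathcal O(p^aq^b)$ if and only if | $a+b\le\theta(1+ab)$ and $a,b\le1$ | $a+b\le\theta(1+ab)$ and $a,b\le\theta$ |
| $\Vert\Sigma_{uv}\Vert$, for $\rho_u\le\rho_v$ | $\mathcal O(\rho_u)$ | $\mathcal O(\rho_u^{1-\alpha}\rho_v^{\alpha})$ |
| $\Vert K_{u,e}\Vert$ | $\le1$ | $\mathcal O(\rho_u^{\alpha})$ |

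The scalar case yields a statement about random walks alone. If the conductances of a finite network are multiplied by arbitrary factors in $[1/\kappa,1]$, then $\sqrt{\log(1/p)}+\sqrt{\log(1/q)}$ changes by at most a factor $\kappa^{1/4}$, up to an additive constant depending only on $\kappa$. This factor is optimal.

### A. Relevance to Sensor Networks

*Faulty measurements:* A bias $f$ in $\zeta_e$ moves $\hat x_u$ by $K_{u,e}f$. In clock synchronization, where $k=1$, the displacement never exceeds $|f|$. In localization from range and bearing, the noise is anisotropic and its principal axes vary between edges. The displacement can then grow with the size of the network. If the standard deviations vary by a factor of three, then $\kappa=9$ and the worst-case growth exponent is $1/5$.

*Beacons and local processing:* Suppose the walk from $u$ reaches a set $B$ before $o$ with probability $p_B$. We show that placing beacons at all nodes of $B$ removes at most a fraction $3\kappa p_B^\theta$ of the variance at $u$. A corresponding bound controls the cost of ignoring all measurements beyond $B$.

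### B. Related Work

The scaling laws in [3] and its sequel [4] concern the diagonal blocks $\Sigma_{uu}$. Atik et al. [2] give algebraic identities for resistances with matrix weights. Connection Laplacians, which combine scalar weights with orthogonal matrices, obey a maximum principle [5], whereas the networks studied here do not.

For scalar networks, Green function estimates survive bounded changes of conductance under volume doubling and a Poincaré inequality [7]. Without geometric assumptions, hitting probabilities can be compared up to a factor exponential in the number of nodes; see, for instance, [10, Cor. 5]. Our constants depend neither on the graph nor on $k$.

Our upper bounds use Agmon's method of weighted test functions [1], together with Hardy identities built from Green functions as in Devyver et al. [8]. See [12] for Agmon estimates on graphs. The usual form of this argument loses a factor $\kappa$ in a Hardy inequality and leads to the single point $a=b=\kappa^{-1/2}$ of our boundary curve. That number is also the planar Hölder exponent of Piccinini and Spagnolo [16].

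De Giorgi [6] showed that elliptic systems in Euclidean space can have unbounded solutions, and Koshelev [13] obtained sharp dimension-dependent regularity thresholds by weighted estimates. Our vector example borrows two ideas from this literature: choosing the potential and the current before the coefficients, and using a rotating potential, as in Frehse [9]. The constant $\theta$ is the classical cosine of the largest angle through which a positive matrix of condition number $\kappa$ turns a vector [11]. We know of no earlier determination of the exponent regions or of the gain exponent in Table I.

Section II fixes notation, and Section III develops the comparison with unit resistors. Section IV constructs the extremal graphs. Section V states and proves the main theorems, and Section VI lists what remains open.

## II. CORRELATIONS AND GAINS OF THE UMV ESTIMATOR

For $U,V:\mathbf V\to\mathbb R^k$, define the energy form

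$$\mathcal E(U,V)=\sum_{e=(i,j)}(V(j)-V(i))\cdot R_e^{-1}(U(j)-U(i)).$$

The UMV estimator is weighted least squares. The covariance $\Sigma$ of the errors $\tilde x_u=\hat x_u-x_u$ is the inverse of the matrix of $\mathcal E$ on functions vanishing at $o$ [3]. We set $\Sigma_{ou}=\Sigma_{uo}=0$. For $\xi\in\mathbb R^k$, the potential $U(w)=\Sigma_{wu}\xi$ therefore satisfies

$$\mathcal E(U,V)=\xi\cdot V(u)\quad\text{whenever }V(o)=0. \tag{2}$$

The estimate is $\hat x_u=\sum_eK_{u,e}\zeta_e$, where

$$K_{u,e}=(\Sigma_{uj}-\Sigma_{ui})R_e^{-1},\qquad e=(i,j). \tag{3}$$

The differences $\tilde x_u-\tilde x_v$ do not depend on which node is the reference.

For $u\ne o$ and a nonempty set $B\subset\mathbf V\setminus\{o\}$, let $c(u,B)$ be the largest correlation between a linear functional of $\tilde x_u$ and a linear functional of $(\tilde x_w)_{w\in B}$. For a single node,

$$c(u,v)=\|\Sigma_{vv}^{-1/2}\Sigma_{vu}\Sigma_{uu}^{-1/2}\|.$$

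All matrix norms are operator norms. If $o$ separates $u$ from $v$, then $c(u,v)=p=q=0$. We exclude this case whenever $p$ and $q$ appear.

A pair $(a,b)\in\mathbb R^2$ is *admissible in dimension $k$* if there is a constant $C$ such that

$$c(u,v)^2\le C\,p^aq^b \tag{4}$$

for all $\kappa$-networks with variables in $\mathbb R^k$ and all distinct $u,v\neq o$. Exchanging $u$ and $v$ shows that admissibility is symmetric in $a$ and $b$. Padding the $R_e$ with an identity block shows that it passes from dimension $k$ to all smaller dimensions.

## III. COMPARISON WITH THE UNIT-RESISTANCE NETWORK

Let $g(u,v)$ denote $\Sigma_{uv}$ for $k=1$ and $R_e\equiv1$. Let $\rho(u,v)$ be the effective resistance in this network, so that $\rho_u=\rho(u,o)=g(u,u)$. We use two standard facts [14]. First, $\rho$ is a metric bounded by the graphical distance $d_G$. Second, $g(w,v)/\rho_v=\mathrm P_w(\text{hit }v\text{ before }o)$. The second fact and a comparison of energy forms give

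$$\frac pq=\frac{\rho_u}{\rho_v},\qquad \rho_uI\le\Sigma_{uu}\le\kappa\rho_uI. \tag{5}$$

**Remark 1 (Unequal scales).** Suppose only that $r_eI\le R_e\le\kappa r_eI$ for positive numbers $r_e$, and compute $p,q$ for the walk with conductances $1/r_e$. Replacing each edge by a path of $\lceil Lr_e\rceil$ edges of covariance $R_e/r_e$ produces a $\kappa$-network. By the series law and scale invariance, its values of $c(u,v)$, $p$ and $q$ converge to the original ones as $L\to\infty$. Hence (4) extends to this setting with the same constant.

### A. Edges as Cables

To have an exact chain rule, we regard each edge as a unit interval, as in [17]. A *test function* is continuous on the resulting space, is $C^1$ on each closed edge, and vanishes at $o$. Integrals run over all edges, and

$$\mathcal E(U,V)=\int V'\cdot R^{-1}U'.$$

Potentials and hitting probabilities are extended linearly along edges. Since $R^{-1}U'$ is then constant on each edge, (2) holds for every test function $V$.

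Put $t=g(\cdot,v)/\rho_v$ and $s=g(\cdot,u)/\rho_u$. Then $t(v)=s(u)=1$, $t(u)=p$ and $s(v)=q$. For scalar test functions $\psi$,

$$\int t'\psi'=\frac{\psi(v)}{\rho_v},\qquad \int s'\psi'=\frac{\psi(u)}{\rho_u}. \tag{6}$$

The following inequality connects (2) with (6).

**Lemma 1.** *Let $a,b\in(-1,1)$ satisfy $a+b=\theta(1+ab)$, and let $I\le R\le\kappa I$. If $z,d,y\in\mathbb R^k$ satisfy*

$$(a+b)y=(1+b)d-(1-b)z, \tag{7}$$

*then*

$$2\sqrt\kappa\;d\cdot R^{-1}z\ \ge\ (a+b)\;y\cdot(z+d-y).$$

*Proof:* Note that $a+b>0$. Put $\delta=\sqrt{1-\theta^2}=(\kappa-1)/(\kappa+1)$. Then

$$(1-a^2)(1-b^2)=(1+ab)^2-(a+b)^2=\delta^2(1+ab)^2.$$

By (7), $(a+b)(z+d-y)=(1+a)z-(1-a)d$. Multiplying this by (7) and using the arithmetic-geometric mean inequality,

$$\begin{aligned}(a+b)^2\,y\cdot(z+d-y)&=2(1+ab)\,z\cdot d-(1+a)(1-b)|z|^2-(1-a)(1+b)|d|^2\\&\le2(1+ab)\big(z\cdot d-\delta|z||d|\big).\end{aligned}$$

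The spectrum of $(1+\delta)R^{-1}$ lies in $[1-\delta,1+\delta]$, so the last bracket is at most $(1+\delta)\,d\cdot R^{-1}z$. Divide by $a+b$ and use $(1+\delta)/\theta=\sqrt\kappa$. ∎

## IV. EXTREMAL GRAPHS

### A. Tilted Lattices

The first construction is scalar, so it restricts the exponents in every dimension. It uses the classical exponential tilting of a random walk [15].

**Lemma 2.** *Every admissible pair satisfies $a+b\le\theta(1+ab)$.*

*Proof:* Fix $h>0$ and a rational $y$, and put $m=(1,y)$ and $z=(y,1)$. For $D=\operatorname{diag}(D_1,D_2)>0$, give the edge $\{w,w+\mathbf e_i\}$ of $\mathbb Z^2$ the conductance

$$D_i\exp\big(h\,m\cdot(2w+\mathbf e_i)\big).$$

Let $\Phi(\lambda)=2\sum_iD_i\cosh\lambda_i$. Let $\mathrm P^\lambda$ be the law of the walk from $0$ that takes the steps $\pm\mathbf e_i$ with probabilities $D_ie^{\pm\lambda_i}/\Phi(\lambda)$. The walk on our network has the step distribution of $\mathrm P^{hm}$.

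Let $\lambda$ maximize $\lambda\cdot z$ over the compact convex set $\{\Phi\le\Phi(hm)\}$, and call the maximum $\nu_D$. Then $\Phi(\lambda)=\Phi(hm)$, and the drift $\nabla\Phi(\lambda)/\Phi(\lambda)$ of $\mathrm P^\lambda$ is a positive multiple of $z$.

Let $N\to\infty$ with $Nz\in\mathbb Z^2$. By the law of large numbers, the $\mathrm P^\lambda$-walk comes within $o(N)$ of $Nz$ with probability tending to one. It can then follow a prescribed path of length $o(N)$, so it hits $Nz$ with probability $e^{-o(N)}$. For any path from $0$ to $Nz$, the ratio of its $\mathrm P^{hm}$-probability to its $\mathrm P^\lambda$-probability is $e^{N(hm-\lambda)\cdot z}$. The same argument applies to $-z$ and $-\lambda$. Since $m\cdot z=2y$, the hitting probabilities between $u=0$ and $v=Nz$ are

$$p_D=e^{-N(\nu_D-2hy)+o(N)},\qquad q_D=e^{-N(\nu_D+2hy)+o(N)}. \tag{8}$$

As $h\to0$, the set $h^{-1}\{\Phi\le\Phi(hm)\}$ converges to the ellipse $\{\lambda\cdot D\lambda\le m\cdot Dm\}$. Hence $\nu_D/h\to\sqrt{(m\cdot Dm)(z\cdot D^{-1}z)}$. For the identity matrix and for $D=\operatorname{diag}(1/\kappa,1)$, this gives

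$$\frac{\nu_I}h\to1+y^2,\qquad \frac{\nu_D}h\to\frac{1+\kappa y^2}{\sqrt\kappa}. \tag{9}$$

Let $r_e$ and $R_e$ be the resistances for these two choices, so that $r_e\le R_e\le\kappa r_e$. Identify all nodes outside a large box with $o$. In a scalar network, $c(u,v)^2$ is the product of that network's own two hitting probabilities. Applying (4) through Remark 1 and letting the box grow gives

$$p_Dq_D\le Cp_I^aq_I^b.$$

Letting $N\to\infty$ and then $h\to0$ yields

$$a(1-y)^2+b(1+y)^2\le\frac{2(1+\kappa y^2)}{\sqrt\kappa}.$$

By continuity this holds for all real $y$. The discriminant condition for this quadratic inequality is

$$(a-b)^2\le(2\sqrt\kappa-a-b)(2/\sqrt\kappa-a-b),$$

which rearranges to $a+b\le\theta(1+ab)$. ∎

### B. Spiral Webs

The second construction uses anisotropic noise whose axes rotate. Adapting the terminology of [3], we call a family of graphs *uniformly civilized in $\mathbb R^2$* if its members have drawings with a common positive lower bound on the distances between nodes and a common upper bound on edge lengths.

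**Lemma 3.** *Let $k=2$ and $0<\beta<\alpha$. There are $\tau>1$ and $\kappa$-networks $G_N$, $N\ge2$, that are planar, have degree at most four and $\Theta(\tau^N)$ nodes, and are uniformly civilized in $\mathbb R^2$. They contain nodes $u,v$ and an edge $e$ with*

$$\rho_u=\Theta(1),\quad \rho_v=\Theta(\tau^N),\quad q=\Theta(1),\quad \|\Sigma_{vu}\|=\Omega(\tau^{\beta N}),\quad \|K_{v,e}\|=\Omega(\tau^{\beta N}).$$

*The implied constants depend only on $\kappa$ and $\beta$.*

*Proof:* We first choose one resistor. Identify $\mathbb R^2$ with $\mathbb C$. For an integer $M\ge3$, set

$$h=\pi/M,\qquad \ell=(\beta(1-\beta))^{-1/2},\qquad \tau=e^{\ell h},\qquad \sigma=\tau^\beta,$$

$$\Delta=\sigma e^{\mathrm ih}-1,\qquad J=-\sin h+\mathrm i(\cos h-\sigma/\tau).$$

Direct substitution gives

$$\operatorname{Re}(e^{-\mathrm ih}J)=(\sigma/\tau)\operatorname{Re}J<0. \tag{10}$$

As $M\to\infty$, we have $\Delta/h\to\ell\beta+\mathrm i$ and $J/h\to-1+\mathrm i\ell(1-\beta)$. These limits have inner product $\ell(1-2\beta)$, and the product of their lengths is $\ell$. Since $1-2\beta>\theta$, we can fix $M$ so that the cosine of the angle between $\Delta$ and $J$ equals $2\sqrt{\kappa'}/(\kappa'+1)$ for some $\kappa'\in[1,\kappa)$.

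The matrix $\operatorname{diag}(1,\kappa')$ turns the vector $(1,1/\sqrt{\kappa'})$ through exactly this angle. Hence some orthogonal conjugate $S$ of it maps $J$ to a positive multiple of $\Delta$. Rescale $J$ so that $SJ=\Delta$. This preserves (10).

Next we build the graph. For $0\le j\le N$, *ring $j$* consists of the $M$ points $\tau^je^{\mathrm i\varphi}$ with $\varphi\in jh+2h\mathbb Z$. For $j<N$, link each such point to the two points $\tau^{j+1}e^{\mathrm i(\varphi\pm h)}$. Give these links the resistances $L\tau^jO_\pm SO_\pm^T$, where

$$O_+\omega=e^{\mathrm i\varphi}\omega,\qquad O_-\omega=e^{\mathrm i\varphi}\bar\omega,$$

and $L\ge2$ is fixed with $\kappa'L/(L-1)\le\kappa$. Choose $o$ in ring $0$.

To obtain $G_N$, divide each link leaving ring $j$ outward into $\lfloor L\tau^j\rfloor$ edges of equal resistance. The result is a $\kappa$-network with $\Theta(\tau^N)$ nodes. By the series law, covariances between ring nodes can be computed before subdivision.

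Draw the links as the arcs $\tau^{j+r}e^{\mathrm i(\varphi\pm rh)}$, $0\le r\le1$, with evenly spaced nodes. In logarithmic polar coordinates they form a rhombic lattice on a cylinder, so they do not cross. By self-similarity, their lengths are proportional to $\tau^j$, they meet at fixed positive angles, and disjoint arcs are uniformly separated. The family is therefore planar and uniformly civilized.

Now consider the potential $U(\tau^je^{\mathrm i\varphi})=\sigma^je^{\mathrm i\varphi}$. Its outward increment along a link is $\sigma^jO_\pm\Delta$. Applying the inverse resistance gives the flux $L^{-1}(\sigma/\tau)^jO_\pm J$.

Put $\gamma=-2\operatorname{Re}J/L>0$. At a node $w$ of ring $j$, the two fluxes to ring $j+1$ sum to $-\gamma\tau^{-j}U(w)$. By (10), the two fluxes from ring $j-1$ have the same sum. Summation by parts gives, for every $V$,

$$\mathcal E(U,V)=F_0(V)-F_N(V),\qquad F_j(V):=\gamma\tau^{-j}\sum_{w\in\text{ring }j}U(w)\cdot V(w).$$

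Each $F_j$ vanishes on constants.

Take $V=\gamma\sum_{w\in\text{ring }0}\Sigma_{\cdot w}U(w)$. By (2), $\mathcal E(V,\cdot)=F_0$, and so $\mathcal E(V-U,\cdot)=F_N$. Consequently

$$F_N(V)-F_N(U)=\mathcal E(V-U,V-U)\ge0.$$

Since $|U|=\sigma^N$ on ring $N$, some $v$ in that ring has $|V(v)|\ge\sigma^N$. Hence some $u\ne o$ in ring $0$ has $\|\Sigma_{vu}\|\ge\sigma^N/(\gamma M)$.

In $G_N$, a path of bounded length joins $o$ to $u$. By (3), $\Sigma_{vu}$ is the sum of $\pm K_{v,e}R_e$ along this path. One of these gains thus has norm $\Omega(\sigma^N)$. The same path and the degree bound give $\rho_u=\Theta(1)$.

The node $v$ is attached by just two paths of length $\lfloor L\tau^{N-1}\rfloor$, and $d_G(v,o)=\mathcal O(\tau^N)$. Hence $\rho_v=\Theta(\tau^N)$. Finally, the walk from $v$ meets ring $1$ before ring $0$. From any node of ring $1$, a path of bounded length through rings $1$ and $2$ leads to $u$ and avoids $o$. Thus $q=\Theta(1)$. ∎

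## V. CORRELATION VS. HITTING PROBABILITY

Set $\theta_1=1$, and $\theta_k=\theta$ for $k\ge2$.

**Theorem 1 (Admissible exponents).** *A pair $(a,b)$ is admissible in dimension $k$ if and only if*

$$a+b\le\theta(1+ab)\quad\text{and}\quad\max(a,b)\le\theta_k. \tag{11}$$

*For every such pair, all $\kappa$-networks with variables in $\mathbb R^k$ satisfy*

$$c(u,v)^2\le3\kappa\,p^aq^b.$$

*Proof:* We begin with necessity. The first condition is Lemma 2. On a long path $o,u,\dots,v$ with $R_e\equiv I$, we have $q=1$ and $c(u,v)^2=p\to0$. This forces $a\le1$. For $k\ge2$, Lemma 3 and (5) give $q=\Theta(1)$, $p=\Theta(\tau^{-N})$ and

$$c(u,v)^2\ge\frac{\|\Sigma_{vu}\|^2}{\kappa^2\rho_u\rho_v}=\Omega\big(\tau^{-(1-2\beta)N}\big).$$

Thus $a\le1-2\beta$ for every $\beta\in(0,\alpha)$, that is, $a\le\theta$. The bounds on $b$ follow by symmetry.

For sufficiency, write the first condition in (11) as

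$$(1-\theta a)(1-\theta b)\ge1-\theta^2.$$

It fails at $(\theta_k,\theta_k)$. Since $p,q\le1$, increasing $a$ and $b$ strengthens the claim, so we may move toward that point until equality holds. We may also assume $a\ge b$. The equality then implies $a\ge\kappa^{-1/2}$. It also gives $b\ge0$ if $a\le\theta$, and $-1\le b<0$ if $\theta<a\le1$.

For $\eta>0$, write $t_\eta=t+\eta$ and $s_\eta=s+\eta$.

*Case 1: $b\ge0$, with $k$ arbitrary.* Let $U=\Sigma_{\cdot u}\xi$, and put

$$\mu=t_\eta^as_\eta^{-b},\qquad W=\mu|U|^2,\qquad Y=\frac{t'}{t_\eta}U,\qquad X=\frac{s'}{s_\eta}U.$$

With $z=U'$ and $d=z+aY-bX$, we have $(\mu U)'=\mu d$ and $W'=\mu\,U\cdot(z+d)$. Define $\phi(y)=y\cdot(z+d-y)$. Then

$$t'(W/t_\eta)'=\mu\phi(Y),\qquad s'(W/s_\eta)'=\mu\phi(X).$$

By (6),

$$\int\mu\phi(Y)=\frac{W(v)}{(1+\eta)\rho_v},\qquad\int\mu\phi(X)\ge0. \tag{12}$$

The vector $y=\big(aY+b(z+d-X)\big)/(a+b)$ satisfies (7). The function $\phi$ is concave, and $\phi(z+d-X)=\phi(X)$. Lemma 1 therefore gives

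$$2\sqrt\kappa\;d\cdot R^{-1}z\ge(a+b)\phi(y)\ge a\phi(Y)+b\phi(X).$$

Multiply by $\mu$ and integrate. By (2) with $V=\mu U$, and by (12),

$$2\sqrt\kappa\,\mu(u)\;\xi\cdot\Sigma_{uu}\xi\ \ge\ \frac{a\,\mu(v)\,|\Sigma_{vu}\xi|^2}{(1+\eta)\rho_v}.$$

As $\eta\to0$, $\mu(u)/\mu(v)\to p^aq^b$. Since $\Sigma_{vv}\ge\rho_vI$, we conclude that

$$c(u,v)^2\le\frac{2\sqrt\kappa}a\,p^aq^b\le2\kappa\,p^aq^b.$$

*Case 2: $k=1$ and $-1<b<0$.* The potential $U=\Sigma_{\cdot u}$ is now nonnegative. Put

$$\psi=\big(U^{1-b}\,t_\eta^{a+b}\big)^{1/(1+b)},\qquad W=U\psi.$$

The power of $U$ in $\psi$ exceeds one, so $\psi$ is a test function. Where $U>0$, the numbers $z=U'/U$, $d=\psi'/\psi$ and $y=t'/t_\eta$ satisfy (7). Multiplying Lemma 1 by $W$ gives

$$2\sqrt\kappa\;\psi'R^{-1}U'\ge(a+b)\,t'(W/t_\eta)'.$$

On edges where $U\equiv0$, both sides vanish. Integrate, apply (2) and (6), let $\eta\to0$, and raise the result to the power $1+b$. This gives

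$$\Sigma_{uv}^2\le\Big(\frac{2\sqrt\kappa\,\rho_v}{a+b}\Big)^{1+b}\Sigma_{uu}^{1-b}\,p^{a+b}.$$

We have $a+b=\theta(1+ab)\ge\theta(1+b)$ and $2\sqrt\kappa/\theta\le2\kappa$. Dividing by $\Sigma_{uu}\Sigma_{vv}$ and using (5),

$$c(u,v)^2\le\kappa\Big(\frac2{1+b}\Big)^{1+b}\Big(\frac{\rho_v}{\rho_u}\Big)^bp^{a+b}\le e^{2/e}\kappa\,p^aq^b\le3\kappa\,p^aq^b.$$

The remaining point $(1,-1)$ follows by continuity. ∎

Taking $(a,b)=(\theta,0)$ and using $p\le\rho_u/\rho_v$ gives the second row of Table I:

$$\|\Sigma_{uv}\|\le\sqrt3\,\kappa^{3/2}\rho_u^{1-\alpha}\rho_v^\alpha.$$

By Lemma 3, $\alpha$ cannot be decreased here when $k\ge2$.

**Corollary 1 (Distortion of hitting probabilities).** *Multiply the conductances of a finite connected scalar network by factors in $[1/\kappa,1]$. Let $H$ and $\bar H$ be the values of $\sqrt{\log(1/p)}+\sqrt{\log(1/q)}$ for the network's random walk before and after the change. Then*

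$$\bar H\ge\kappa^{-1/4}H-\sqrt{2\log(3\kappa^2)},$$

*and the same holds with $H$ and $\bar H$ exchanged. The factor $\kappa^{-1/4}$ cannot be increased, whatever the additive constant.*

*Proof:* Write $P=\log(1/p)$ and $Q=\log(1/q)$, and let $\bar P,\bar Q$ be the new values. For $|\lambda|<1$, the pair

$$a=\frac{1-\lambda\sqrt\kappa}{\sqrt\kappa-\lambda},\qquad b=\frac{1+\lambda\sqrt\kappa}{\sqrt\kappa+\lambda}$$

satisfies (11) for $k=1$. Theorem 1 and Remark 1 give $\bar P+\bar Q\ge aP+bQ-\log(3\kappa)$. As in (5), $\bar P-\bar Q$ and $P-Q$ differ by at most $\log\kappa$. With $A=\frac12\log(3\kappa^2)$, it follows that

$$(1+\lambda)(\bar P+A)+(1-\lambda)(\bar Q+A)\ge(a+\lambda)P+(b-\lambda)Q.$$

Dividing by $1-\lambda^2$ and applying the Cauchy–Schwarz inequality,

$$\frac{\bar P+A}{1-\lambda}+\frac{\bar Q+A}{1+\lambda}\ \ge\ \frac P{\sqrt\kappa-\lambda}+\frac Q{\sqrt\kappa+\lambda}\ \ge\ \frac{H^2}{2\sqrt\kappa}.$$

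The minimum of the left side over $\lambda$ is

$$\tfrac12\Big(\sqrt{\bar P+A}+\sqrt{\bar Q+A}\Big)^2\le\tfrac12\big(\bar H+2\sqrt A\big)^2.$$

This proves the inequality. The two networks can be exchanged because scaling all conductances does not affect the walk. Optimality follows from (8) and (9) with $y=0$. ∎

The bound with exponents $(\theta,0)$ extends from one node to an arbitrary set, with no dependence on the size of the set.

**Theorem 2 (Correlation with a set).** *In a $\kappa$-network, let $u\ne o$, let $B\subset\mathbf V\setminus\{o\}$ be nonempty, and let $p_B=\mathrm P_u(\text{hit }B\text{ before }o)$. Then*

$$c(u,B)^2\le3\kappa\,p_B^\theta.$$

*Proof:* In this proof, $t(w)=\mathrm P_w(\text{hit }B\text{ before }o)$. Put

$$U=\Sigma_{\cdot u}\xi,\qquad T=2t-t^2+\eta,\qquad \psi=T^{\theta-1}|U|^2.$$

Apply Lemma 1 with $(a,b)=(\theta,0)$, $z=U'$, $y=(T'/T)U$ and $d=z+\theta y$. Here $(T^\theta U)'=T^\theta d$ and $T'\psi'=T^\theta\,y\cdot(z+d-y)$. Multiplying by $T^\theta$, integrating and using (2) gives

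$$2\sqrt\kappa\,T(u)^\theta\mathcal E(U,U)\ge\theta\int T'\psi'=2\theta\int t'\big((1-t)\psi\big)'+2\theta\int (t')^2\psi.$$

The first integral on the right vanishes, since $t$ is harmonic off $B\cup\{o\}$ and $(1-t)\psi$ is zero on that set. Also $\psi\ge(1+\eta)^{\theta-1}|U|^2$ and $T(u)\le2p_B+\eta$. Letting $\eta\to0$,

$$\int (t')^2|U|^2\le(\kappa+1)\,p_B^\theta\,\mathcal E(U,U).$$

The product rule and (2) now give

$$\mathcal E(tU,tU)=\mathcal E(U,t^2U)+\int (t')^2\,U\cdot R^{-1}U\le\big(p_B^2+(\kappa+1)p_B^\theta\big)\mathcal E(U,U)\le3\kappa p_B^\theta\,\mathcal E(U,U).$$

Consider a functional $Z=\sum_{w\in B}\xi_w\cdot\tilde x_w$, and set $V=\sum_{w\in B}\Sigma_{\cdot w}\xi_w$. The variances of $\xi\cdot\tilde x_u$ and $Z$ are $\mathcal E(U,U)$ and $\mathcal E(V,V)$. Since $t=1$ on $B$, their covariance is

$$\sum_{w\in B}\xi_w\cdot U(w)=\mathcal E(V,tU).$$

The Cauchy–Schwarz inequality for $\mathcal E$ finishes the proof. ∎

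**Corollary 2 (Beacons and local processing).** *In Theorem 2, suppose $p_B<1$. Let $\Sigma^B_{uu}$ be the UMV error covariance at $u$ when the variables in $B$ are known. Let $\Sigma^{\rm loc}_{uu}$ be the covariance when only $x_o$ is known, and the only edges used are those that the walk from $u$ can traverse until it hits $B\cup\{o\}$. Then*

$$(1-3\kappa p_B^\theta)\,\Sigma^{\rm loc}_{uu}\le\Sigma^B_{uu}\le\Sigma_{uu}\le\Sigma^{\rm loc}_{uu}.$$

*Proof:* The last two inequalities hold because more information cannot increase the UMV covariance. Block inversion gives

$$\Sigma^B_{uu}=\Sigma_{uu}-\Sigma_{uB}\Sigma_{BB}^{-1}\Sigma_{Bu}\ge(1-c(u,B)^2)\Sigma_{uu}.$$

Apply this and Theorem 2 to the local subgraph, which has the same $p_B$ and $\Sigma^B_{uu}$ as $G$. If that subgraph misses $B$, then $\Sigma^B_{uu}=\Sigma^{\rm loc}_{uu}$ and there is nothing to prove. ∎

**Theorem 3 (Gain of one measurement).** *In a $\kappa$-network, every node $u\ne o$ and every edge $e$ satisfy*

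$$\|K_{u,e}\|\le5\kappa^{3/2}\rho_u^{\alpha}\le5\kappa^{3/2}\,d_G(u,o)^\alpha.$$

*For $k\ge2$, neither bound holds with a smaller exponent and a constant independent of the graph. This remains so on uniformly civilized families of planar graphs of degree at most four.*

*Proof:* Let $e=(i,j)$ and $Z=\tilde x_j-\tilde x_i$. By (3),

$$\|K_{u,e}\|\le\|\operatorname{Cov}(\tilde x_u-\tilde x_o,Z)\|.$$

The right side does not depend on the reference, so we move the reference to $i$. We keep the notation $\rho_u=\rho(u,o)$.

By (5), $\operatorname{Cov}(Z)\le\kappa I$, and the walk from $j$ hits a node $w\neq i$ before $i$ with probability at most $\rho(i,j)/\rho(i,w)\le1/\rho(i,w)$. Suppose that $i\notin B$ and that $Y$ is a linear function of the errors on $B$ with $\operatorname{Cov}(Y)\le\kappa rI$. Theorem 2 and a union bound give

$$\|\operatorname{Cov}(Y,Z)\|^2\le3\kappa^3r\Big(\sum_{w\in B}\frac1{\rho(i,w)}\Big)^\theta. \tag{13}$$

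If both $\rho(i,u)$ and $\rho(i,o)$ are at least $\rho_u$, take $B=\{u,o\}$, $Y=\tilde x_u-\tilde x_o$ and $r=\rho_u$. The right side of (13) is then at most $6\kappa^3\rho_u^{2\alpha}$.

Otherwise one of these resistances is below $\rho_u$, and the triangle inequality puts the other below $2\rho_u$. For $w\in\{u,o\}$, applying (13) with $B=\{w\}$ gives

$$\|\operatorname{Cov}(\tilde x_w-\tilde x_i,Z)\|\le\sqrt3\,\kappa^{3/2}\rho(i,w)^\alpha,$$

which also holds trivially if $w=i$. The two bounds sum to at most $\sqrt3(1+\sqrt2)\kappa^{3/2}\rho_u^\alpha<5\kappa^{3/2}\rho_u^\alpha$.

Optimality follows from Lemma 3, where both $\rho_v$ and $d_G(v,o)$ are $\Theta(\tau^N)$. ∎

## VI. CONCLUSIONS & FUTURE WORK

For noise covariances between $I$ and $\kappa I$, we determined every universal power bound on error correlations in terms of the two hitting probabilities. The boundary curve $a+b=\theta(1+ab)$ is already forced by scalar networks. Vector variables add the restriction $a,b\le\theta$, which appears at $k=2$ and does not tighten as $k$ grows. The networks responsible for this restriction also amplify a single measurement polynomially, with worst-case exponent $\alpha$.

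The upper bounds hold at the critical exponents, while the examples only approach them. We have not decided whether the worst gain is of order exactly $\rho_u^\alpha$, and we have not optimized the constants. The spiral webs have holes at every scale, so they are not dense in the sense of [3]. It remains to find the admissible exponents for graphs that are both dense and civilized in a given dimension.

## REFERENCES

[1] S. Agmon. *Lectures on Exponential Decay of Solutions of Second-Order Elliptic Equations*. Princeton Univ. Press, 1982.

[2] F. Atik, R. B. Bapat, and M. Rajesh Kannan. Resistance matrices of graphs with matrix weights. arXiv:1804.01325.

[3] P. Barooah and J. P. Hespanha. Estimation from relative measurements: Error bounds from electrical analogy. In *Proc. Int. Conf. on Intelligent Sensing and Information Processing*, 2005.

[4] P. Barooah and J. P. Hespanha. Error scaling laws for linear optimal estimation from relative measurements. *IEEE Trans. Inform. Theory*, 55, 2009. arXiv:0904.2863.

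[5] A. Cloninger, G. Mishne, A. Oslandsbotn, S. J. Robertson, Z. Wan, and Y. Wang. Random walks, conductance, and resistance for the connection graph Laplacian. arXiv:2308.09690.

[6] E. De Giorgi. Un esempio di estremali discontinue per un problema variazionale di tipo ellittico. *Boll. Un. Mat. Ital.* (4), 1, 1968.

[7] T. Delmotte. Parabolic Harnack inequality and estimates of Markov chains on graphs. *Rev. Mat. Iberoamericana*, 15, 1999.

[8] B. Devyver, M. Fraas, and Y. Pinchover. Optimal Hardy weight for second-order elliptic operator: An answer to a problem of Agmon. arXiv:1208.2342.

[9] J. Frehse. An irregular complex valued solution to a scalar uniformly elliptic equation. *Calc. Var. Partial Differential Equations*, 33, 2008.

[10] S. Guha. Random cut forests, games and diffusion over approximately nested anisotropic local geometry. arXiv:2611.19548.

[11] K. Gustafson. The angle of an operator and positive operator products. *Bull. Amer. Math. Soc.*, 74, 1968.

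[12] M. Keller and F. Pogorzelski. Agmon estimates for Schrödinger operators on graphs. arXiv:2104.04737.

[13] A. Koshelev. *Regularity Problem for Quasilinear Elliptic and Parabolic Systems*. Lecture Notes in Math. 1614, Springer, 1995.

[14] R. Lyons and Y. Peres. *Probability on Trees and Networks*, Chapter 2. Cambridge Univ. Press, 2016.

[15] P. Ney and F. Spitzer. The Martin boundary for random walk. *Trans. Amer. Math. Soc.*, 121, 1966.

[16] L. C. Piccinini and S. Spagnolo. On the Hölder continuity of solutions of second order elliptic equations in two variables. *Ann. Scuola Norm. Sup. Pisa*, 26, 1972.

[17] N. Th. Varopoulos. Long range estimates for Markov chains. *Bull. Sci. Math.*, 109, 1985.
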